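# Networks of Trade and Peace when Offense Has the Advantage

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many trading partners it takes to keep the peace in Jackson and Nei's model of alliances, wars and trade. There are $n$ equally strong countries and a constant defensive advantage $\gamma$. Spoils of war are positive, alliances are cheap relative to spoils, and a country's gains from trade are an arbitrary function of its own set of partners. We study the least possible maximum degree of a war and trade stable network. It is bounded if $\gamma>1$, asymptotic to $\sqrt n$ if $\gamma=1$, and asymptotic to a positive fraction $\rho(\gamma)$ of the world if $\gamma<1$. Thus trade can overcome any offensive advantage, but only if some country trades with a fixed share of all the others. We find $\rho(\gamma)=1/2$ for $\gamma\le 1/3$, and we find $\rho$ to second order as $\gamma\uparrow1$. On an interval of values just above $8/11$ we find $\rho(\gamma)=11/50$. There, for large $n$ divisible by 100, the unique optimal network consists of 100 equal groups linked according to the Higman–Sims graph.

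## 1 Introduction

> The natural effect of commerce is to lead to peace. *Montesquieu, The Spirit of the Laws*

> The bomber will always get through. *Stanley Baldwin, November 10, 1932*

Trade gives a country a reason to spare its partners, but it gives no such reason to anyone else. Whether it can keep a whole system of countries at peace therefore depends on who trades with whom, and on how easy it is to win a war.

Jackson and Nei (2015) provide a model in which to study this. They show that military motives alone sustain no nonempty network of alliances, and that gains from trade can restore stability. In their main specification, however, the existence theorem requires defenders to have a strict advantage. This leaves out the environments usually thought to be the most dangerous (Jervis, 1978). Can trade keep the peace when attackers have the advantage, and how many partners does it take?

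We take countries to be equally strong, and let attackers win if they are more than $\gamma$ times as numerous as defenders. Gains from trade can be any function of a country's own set of partners, spoils are positive, and a new alliance costs less than the spoils of a war. We then look for the stable network whose best-connected country has the fewest partners.

The answer changes abruptly at $\gamma=1$. With a defensive advantage, about $1/(\gamma-1)$ partners per country are enough, however large the world is. With no advantage to either side, the number is about $\sqrt n$. With any offensive advantage, some country must trade with at least a fraction $(1-\gamma)/(2-\gamma)$ of the world. The reason is that two countries that do not trade with each other must then share a fixed proportion of their partners. The total amount of trade can still be small, since a few hubs that trade with everyone are enough.

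We then study the least fraction $\rho(\gamma)$ that will do. It is always smaller than the fraction $1-\gamma$ that a random network needs. When $\gamma\le1/3$ it equals $1/2$, and the optimal network has two camps with all trade running between them. Our most demanding result concerns an interval of values just above $\gamma=8/11$. There the fraction is exactly 22 percent, and the only networks that attain it exactly are built on the 100-vertex Higman–Sims graph. We also find $\rho$ to second order near $\gamma=1$. For the remaining values of $\gamma$ we have bounds but no formula.

Let us relate this to earlier work. The model is that of Jackson and Nei (2015), whose stability notion adapts that of Jackson and Wolinsky (1996). They give sufficient conditions for stability with trade, while we give a necessary and sufficient condition and solve for extremal networks. The need for a hub recalls Kindleberger (1973), although our hubs have no special strength and supply no public good. Martin, Mayer and Thoenig (2008) argue that access to alternative partners weakens the deterrent effect of bilateral trade, and Section 4.3 measures that effect in the present model. Tzavellas and Wei (2024) study bilateral conflict within a given production network.

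The closest mathematical work is Razborov (2022). He bounds the least number of common neighbors of two non-adjacent vertices in a *regular, triangle-free* graph of given density, and his bound is tight at the Higman–Sims graph. Trade networks have neither property. Theorem 3 removes both assumptions at that density, and shows that the bound and the unique extremal structure persist when the requirement on common neighbors is slightly relaxed. From Razborov we take the idea of studying a pair with the fewest common neighbors. Second-moment counts around a pair of vertices are also familiar from the Krein conditions for strongly regular graphs (Cameron, Goethals and Seidel, 1978).

## 2 The Model

### 2.1 Countries and Networks

The countries are $N=\{1,\dots,n\}$, with $n\ge2$, and a network $g$ is a simple graph on $N$. A link is both a trading relationship and an alliance, so we use "partner" and "ally" interchangeably. Country $i$ has allies $N_i=N_i(g)$ and degree $d_i=|N_i|$. The maximum degree is $\Delta=\Delta(g)$. We write $g+jk$ and $g-jk$ for the addition and deletion of a link, and $g-i$ for the deletion of all of $i$'s links.

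A *blow-up* of a graph $H$ replaces each vertex by a group of countries. Two countries are linked exactly when their groups are adjacent in $H$. A blow-up is *balanced* if the groups have equal size, and *nearly balanced* if their sizes differ by at most one.

### 2.2 Wars, Trade and Stability

We use Jackson and Nei's main ("NN") definitions, with equal strengths and a constant $\gamma>0$. Country $k$ receives $u_k(g)$ from trade, net of the costs of its links. It receives spoils $E_{ik}(g,C)$ if it belongs to a coalition $C$ that conquers $i$.

Consider a coalition $C\subset N_j\cup\{j\}$ that contains its leader $j$ and does not contain $i$. Country $i$ is *vulnerable despite trade* to $C$ at $g$ if

- $|C|>\gamma\,(1+|N_i\setminus C|)$, and
- $u_k(g-i)+E_{ik}(g,C)\ge u_k(g)$ for all $k\in C$, with some inequality strict.

A link $jk\notin g$ is *war-beneficial* if, at $g+jk$, some $i$ is vulnerable despite trade to a coalition $C$ that is led by $j$ and contains $k$, and moreover $u_l(g+jk-i)+E_{il}(g,C)\ge u_l(g)$ for $l=j,k$, with one inequality strict.

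A network $g$ is *war and trade stable* if:

- **[ES1]** no country is vulnerable despite trade at $g$;
- **[ES2]** no missing link is war-beneficial, and none raises the trade payoff of one end without lowering that of the other;
- **[ES3]** a country that would raise its trade payoff by deleting one of its links would be vulnerable despite trade after doing so.

### 2.3 Sustainable Networks

We call payoffs $(u,E)$ *admissible* if they satisfy three conditions:

- $u_k(g)$ depends only on the set $N_k(g)$;
- spoils are positive;
- alliances are cheap, in that $u_j(g+jk)+E_{ij}(g,C)>u_j(g)$ for all $g$, $jk\notin g$, $i$ and $C\ni j$.

The first condition holds in Jackson and Nei's symmetric model. Without some such restriction, one could just assume that every conquest hurts everyone. The other two conditions express their premises that winning a war is desirable and that links cost little relative to spoils.

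A network is *sustainable* at $\gamma$ if it is war and trade stable for some admissible payoffs. For non-allied countries $i\neq j$, let $\iota_{ij}=1$ if some third country is allied with neither of them, and let $\iota_{ij}=0$ otherwise.

**Proposition 1.** *A network is sustainable at $\gamma$ if and only if, for all non-allied $i\ne j$,*
$$1+|N_j\setminus N_i|+\iota_{ij}\le\gamma\,(d_i+1).\tag{1}$$

The left side of (1) counts the attackers whom trade cannot deter. They are the leader $j$, those of its allies that do not trade with $i$, and one new recruit. All proofs are in the Appendix.

### 2.4 Illustrations

A ring of five countries is sustainable if and only if $\gamma\ge2/3$. A ring of seven or more requires $\gamma\ge4/3$, because some pairs have no ally in common. The complete network is sustainable at every $\gamma$. We can therefore define
$$D(n,\gamma)=\min\{\Delta(g): g\text{ is a network on $n$ countries that is sustainable at }\gamma\}.$$

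## 3 How Much Trade Peace Requires

### 3.1 The Number of Partners

**Theorem 1.** *Fix $\gamma>0$.*

- *If $\gamma>1$, let $d_\gamma=\lceil 1/(\gamma-1)\rceil-1$. For large $n$ we have $d_\gamma\le D(n,\gamma)\le d_\gamma+1$, and $D(n,\gamma)=d_\gamma$ if $n$ is even.*
- *If $\gamma=1$, then $D(n,1)=(1+o(1))\sqrt n$.*
- *If $\gamma<1$, then $D(n,\gamma)/n$ converges to $\rho(\gamma)=\inf_{m\ge2}D(m,\gamma)/m$, and*
$$\frac{1-\gamma}{2-\gamma}\le\rho(\gamma)<1-\gamma .$$

With a defensive advantage, a country can hold off a distant rival that has as many allies as it does, so peace can be arranged locally. At $\gamma=1$ the rival's one new recruit tips the balance, unless some ally of the rival is unwilling to attack. The best-connected country must then be within two steps of everyone. With an offensive advantage, a fixed proportion of the rival's allies must be unwilling, and such large overlaps force large neighborhoods.

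### 3.2 The Number of Links

Theorem 1 does not say that there must be a great deal of trade in total.

**Proposition 2.** *Fix $\gamma\le1$ and let $s=\lceil2/\gamma\rceil-1$. The least number of links in a sustainable network is $(s+o(1))n$. This is attained asymptotically by linking $s$ hubs to all countries.*

Thus, when $\gamma<1$, a bounded average degree is compatible with peace, but a bounded maximum degree is not.

## 4 The Least Concentrated Networks under an Offensive Advantage

### 4.1 Large and Small Offensive Advantages

**Theorem 2.** *Let $\gamma<1$. Then $\min\{\frac12,\frac{1-\gamma}{1+\gamma}\}\le\rho(\gamma)\le\frac12$. Moreover:*

- *If $\gamma\le1/3$, then $D(n,\gamma)=\lceil n/2\rceil$ for large $n$. For large even $n$, the only sustainable network with $\Delta=n/2$ is the balanced complete bipartite network.*
- *As $\gamma\uparrow1$, we have $\rho(\gamma)=(1-\gamma)-(1-\gamma)^2+o\big((1-\gamma)^2\big)$.*

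The two camps in the first part differ from cold-war blocs. Each country trades with the whole of the other camp and with nobody in its own. Its only potential enemies are in its own camp, and none of their allies would join them in an attack. The second part uses networks built from generalized quadrangles, which are finite geometries in which non-adjacent points have unusually many common neighbors.

### 4.2 An Intermediate Offensive Advantage

The Higman–Sims graph has 100 vertices, each of degree 22. Adjacent vertices have no common neighbor, and non-adjacent vertices have six (Higman and Sims, 1968). It is the only graph with these properties (Gewirtz, 1969). In a blow-up of it, at most $16/22=8/11$ of a rival's allies are willing to attack.

**Theorem 3.** *There is $\varepsilon>0$ such that the following hold.*

1. *Let $g$ be any network without isolated countries in which any two non-allied countries $i,j$ have at least $(\frac3{11}-\varepsilon)\max\{d_i,d_j\}$ common allies. Then $\Delta(g)\ge\frac{11}{50}n$, with equality only if $g$ is a balanced blow-up of the Higman–Sims graph.*
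2. *If $\frac8{11}<\gamma<\frac8{11}+\varepsilon$, then $D(n,\gamma)=\frac{11}{50}n+O(1)$. For large $n$ divisible by 100, the balanced blow-up of the Higman–Sims graph is the unique sustainable network of maximum degree $D(n,\gamma)$, up to relabeling.*

The theorem assumes no symmetry, no regularity and no absence of triangles. The division of the world into 100 groups is a conclusion. On this interval, an improvement in defensive technology does not reduce the required share of partners at all.

The proof examines two non-allied countries with the fewest common allies, and sorts all countries by how they are linked to that pair. One quadratic inequality then leaves no slack in a network with $\Delta\le 11n/50$. Most of the difficulty comes from triangles and unequal degrees. The last step is a compactness argument, so we do not obtain a numerical value for $\varepsilon$.

### 4.3 Interchangeable Partners

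The payoffs used to sustain these networks make each partner irreplaceable. In Jackson and Nei's symmetric model, payoffs depend only on the number of partners. An aggressor can then replace the partner that it conquers, and so allies become threats too. For the regular networks that they consider, we can find the threshold for every $\gamma<1$.

**Proposition 3.** *Fix $\gamma<1$ and $\delta\in(0,1)$. For each $n$, consider admissible payoffs with $u_i(g)=h_n(d_i(g))$, where $h_n$ is maximized at $d^*=(\delta+o(1))n$ and $nd^*$ is even.*

- *If $\delta<1-\gamma$, then for large $n$ no $d^*$-regular network is war and trade stable.*
- *If $\delta>1-\gamma$ and all spoils are smaller than $h_n(d^*)-h_n(d^*-1)$, then for large $n$ some $d^*$-regular network is war and trade stable.*

Since $\rho(\gamma)<1-\gamma$, peace always takes fewer partners when they can be irreplaceable. Near $\gamma=8/11$ the shares are 22 percent against about 27 percent. As $\gamma\to0$ they are half of the world against nearly all of it.

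## 5 Concluding Remarks

Among equally strong countries with admissible payoffs, trade can keep the peace whatever the technology of war. An offensive advantage changes the shape that trade must take, since it rules out a large world in which every country has few partners.

We have not determined $\rho(\gamma)$ everywhere, and two cases seem especially worth settling. First, the Kneser graph $K(7,2)$ has 21 vertices, degree 10, and six common neighbors for each non-adjacent pair. Its blow-ups give $\rho(\gamma)\le10/21$ for $\gamma>2/5$, so the two-camp network stops being optimal somewhere between $1/3$ and $2/5$. Second, the intersection graph of the 27 lines on a cubic surface has degree 10 and five common neighbors for each non-adjacent pair. It gives $\rho(\gamma)\le10/27$ for $\gamma>1/2$, where our lower bound is close to $1/3$. We do not know whether it is optimal.

Unequal strengths, and payoffs that depend on the trade of third countries, are natural extensions that our results do not cover.

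## 6 Appendix: Proofs

**Proof of Proposition 1.** Let $g$ be war and trade stable for admissible payoffs, and let $i\ne j$ be non-allied. No member of $C=\{j\}\cup(N_j\setminus N_i)$ is allied with $i$. Each therefore keeps its trade payoff and gains positive spoils if $i$ is conquered, so [ES1] gives $|C|\le\gamma(d_i+1)$. Suppose that a third country $k$ is allied with neither $i$ nor $j$. The same reasoning applies to $C\cup\{k\}$ at $g+jk$. Since alliances are cheap, $jk$ is war-beneficial unless $|C|+1\le\gamma(d_i+1)$. This proves (1).

Conversely, assume (1). Let each link of $g$ be worth $2$ to each of its ends, let each other link be worth $-1/2$, and let all spoils equal $1$. These additive payoffs are admissible. Any addition or deletion of a link lowers the trade payoffs of both ends. An ally of $i$ loses from conquering $i$, so a willing coalition contains no ally of $i$ and faces $d_i+1$ defenders. In particular its leader $j$ is not allied with $i$. At $g$, or at $g+jk$, the size of the coalition is at most the left side of (1). Hence [ES1]–[ES3] hold. ∎

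We next record some consequences of (1) for $\gamma<1$. Write $\theta=1-\gamma$ and $c_{ij}=|N_i\cap N_j|$. No country is isolated, and for non-allied $i\neq j$,
$$|N_j\setminus N_i|\le\gamma d_i-\theta.\tag{2}$$
Thus $c_{ij}>d_j-\gamma d_i$ and, symmetrically, $c_{ij}>d_i-\gamma d_j$. It follows that for all $j\notin N_i$, including $j=i$,
$$c_{ij}>\theta\max\{d_i,d_j\}\qquad\text{and}\qquad|N_i\setminus N_j|<\gamma\min\{d_i,d_j\}.\tag{3}$$
Also $\sum_jc_{ij}=\sum_{k\in N_i}d_k\le d_i\Delta$. So in any network in which $d_i>0$ and $c_{ij}\ge\theta d_i$ for all $j\notin N_i$, we have
$$\theta\,(n-d_i)\le\Delta.\tag{4}$$

**Proof of Theorem 1.** Suppose that $g$ is sustainable and $n>\max\{\Delta^2+1,\,2\Delta+2\}$. Let $j$ have degree $\Delta$. Some $i$ is at distance at least three from $j$, and $\iota_{ij}=1$. Then (1) gives $\Delta+2\le\gamma(\Delta+1)$. For large $n$, this shows that $\Delta\ge d_\gamma$ if $\gamma>1$, and that $\Delta\ge\sqrt{n-1}$ if $\gamma=1$.

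*The case $\gamma>1$.* Every $d$-regular network with $d\ge d_\gamma$ satisfies (1). One exists whenever $n>d$ and $nd$ is even.

*The case $\gamma=1$.* Every regular network of diameter two satisfies (1), so it is enough to construct one of degree $(1+o(1))\sqrt n$.

For each prime $q$ there is a graph of diameter two with $q^2+q+1$ vertices and maximum degree $q+1$ (Erdős, Rényi and Sós, 1966; Brown, 1966). Take the largest $q$ with $q^2+q+1\le n$, so that $q\sim\sqrt n$. Duplicate a uniformly random set of $n-(q^2+q+1)=o(n)$ vertices. By Hoeffding's inequality and a union bound, with high probability every vertex has $o(q)$ duplicated neighbors. We obtain a network on $n$ countries with diameter two and maximum degree $\Delta_0\sim\sqrt n$.

Let $d$ be the even number in $\{\Delta_0+5,\Delta_0+6\}$. Add a largest possible set $F$ of links that keeps all degrees at most $d$. The countries of degree below $d$ form a clique, so there are at most $d$ of them. Hence $|F|\ge5(n-d)/2>2d^2$ for large $n$.

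Suppose that the network is not $d$-regular. The total shortfall in degree is even, so either two countries $x,y$ each lack a link, or one country $x=y$ lacks two. At most $2d^2$ links meet $\{x,y\}\cup N_x\cup N_y$, so some $ab\in F$ avoids this set. Replacing $ab$ by $xa$ and $yb$ enlarges $F$, a contradiction.

*The case $\gamma<1$.* Take a sustainable network $g$ on $m$ countries and a nearly balanced blow-up of it on $n$ countries. The slack $\theta$ in (2) grows to $\theta n/m-O(1)$, so the blow-up satisfies (1) for large $n$. Hence $\limsup_n D(n,\gamma)/n\le D(m,\gamma)/m$ for each $m$, and the limit exists and equals the infimum. By (4), $\Delta\ge\theta n/(1+\theta)$, which is the lower bound.

For the upper bound we use the following fact (Payne and Thas, 1984). For each prime $q$, the collinearity graph of a generalized quadrangle of order $(q,q^2)$ has $(q+1)(q^3+1)$ vertices and degree $q(q^2+1)$, and its non-adjacent vertices have $q^2+1$ common neighbors. Put
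$$\rho_q=\frac{q(q^2+1)}{(q+1)(q^3+1)}<\frac1q,\qquad\kappa_q=\rho_q\Big(\frac1q-\rho_q\Big)>0.$$
As $q\to\infty$ we have $\kappa_q\sim q^{-3}$.

**Claim 1.** *If $\rho_q\le r<1$ and $\displaystyle\theta<r+\frac{\kappa_q}{r}\Big(\frac{1-r}{1-\rho_q}\Big)^2$, then $\rho(\gamma)\le r$.*

**Proof of Claim 1.** Take a nearly balanced blow-up of this graph. Any two non-allied countries have at least $((1-\rho_q)^2+\kappa_q+o(1))n$ common non-allies. Add each missing link independently with probability $\pi$, where $1-\pi=(1-r)/(1-\rho_q)$. By Hoeffding's inequality, with high probability all degrees are $(r+o(1))n$ and every non-allied pair has at least $((1-r)^2+(1-\pi)^2\kappa_q+o(1))n$ common non-allies. Such a pair has at least $(r^2+(1-\pi)^2\kappa_q+o(1))n$ common allies. By hypothesis this exceeds $\theta rn$ by a positive multiple of $n$, so (1) holds. ∎

Choose $q$ with $\rho_q<\theta$. Claim 1 applies to every $r$ slightly below $\theta$, so $\rho(\gamma)<\theta$. ∎

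**Proof of Proposition 2.** In the network with $s$ hubs, non-allied countries have the same $s$ allies. So (1) follows from $2\le\gamma(s+1)$.

Conversely, consider a sustainable network with at most $sn$ links. Call a country *major* if its degree exceeds $n^{1/3}$, and *minor* otherwise. There are $O(n^{2/3})$ major countries. Let $j$ be a minor country with the largest number $b$ of minor allies. Exclude $j$, its allies, and the allies of its minor allies, which removes $O(n^{2/3})$ countries.

Let $i$ be any remaining minor country, and let $a$ be the number of its major allies. For large $n$ we have $\iota_{ij}=1$, so (1) gives
$$b+2\le\gamma(a+b+1)\le\gamma(a+1)+b.$$
Hence $a\ge s$. There are thus at least $s(n-O(n^{2/3}))$ links. ∎

**Proof of Theorem 2.** The complete bipartite network with sides $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ satisfies (1) for large $n$. So $\rho(\gamma)\le1/2$.

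Let $g$ be sustainable, and let $i$ have degree $\Delta$. If $N_i\cup N_j=N$ for some ally $j$ of $i$, then $\Delta\ge n/2$. Otherwise, for each ally $j$ there is $z\notin N_i\cup N_j$, and (3) gives
$$|N_i\setminus N_j|\le|N_i\setminus N_z|+|N_z\setminus N_j|<2\gamma\Delta.$$
In that case
$$\Delta(n-\Delta)\le\sum_{k\in N_i}(n-d_k)=\sum_{j\in N}|N_i\setminus N_j|<(n-\Delta)\gamma\Delta+2\gamma\Delta^2,$$
and so $\Delta>\frac{1-\gamma}{1+\gamma}n$. This proves the lower bound, and shows that $\Delta\ge n/2$ when $\gamma\le1/3$.

Suppose that $\gamma\le1/3$ and $\Delta=n/2$. Then we are in the first case, and $N_i$ and $N_j$ split $N$ into halves. Take $a\in N_j$ and $b\in N_i$. Since $a\notin N_i$, (3) gives $|N_a\cap N_i|>n/3$. Since $b\notin N_j$, it gives $|N_b\cap N_i|=|N_b\setminus N_j|<n/6$. Hence $|N_a\setminus N_b|>n/6$, and by (3) $a$ and $b$ are allied. All links between the halves are therefore present, and there is no room for any others.

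Finally, let $\theta\to0$. Theorem 1 gives $\rho(\gamma)\ge\theta/(1+\theta)\ge\theta-\theta^2$. Fix $\eta\in(0,1)$, put $r=\theta-(1-\eta)\theta^2$, and let $q$ be the least prime with $q\ge1/r$. Then $\rho_q<r$ and $q\sim1/\theta$. The right side of the condition in Claim 1 is $r+(1+o(1))\theta^2$, which exceeds $\theta$ for small $\theta$. Hence $\rho(\gamma)\le\theta-(1-\eta)\theta^2$ for small $\theta$. ∎

**Proof of Theorem 3.** Part 2 follows from part 1 and (3), because nearly balanced blow-ups of the Higman–Sims graph satisfy (1) when $\gamma>8/11$ and $n$ is large.

Suppose that part 1 fails for every $\varepsilon$. Then for each $s$ there is a network $g_s$ on $n_s$ countries that satisfies the hypothesis with $\varepsilon=1/s$, has $\Delta(g_s)\le\frac{11}{50}n_s$, and is not a balanced blow-up of the Higman–Sims graph.

Fix a nonprincipal ultrafilter, and let $V$ be the ultraproduct of the graphs $g_s$. Give $V$ its Loeb measure $|\cdot|$, scaled so that $|V|=100$. We use two standard facts (see Elek and Szegedy, 2012). An ultraproduct of sets of $k$-tuples is measurable in $V^k$, and its normalized measure is the ultralimit of their densities. Fubini's theorem holds for bounded measurable functions on $V^k$.

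Write $d(x)=|N_x|$ and $c(x,y)=|N_x\cap N_y|$. By the hypothesis and (4), for *all* $x,y\in V$,
$$19\le d(x)\le22,\qquad c(x,y)\ge\tfrac3{11}\max\{d(x),d(y)\}\ \text{ if }y\notin N_x.\tag{5}$$
Let $\mu$ be the minimum of $c$ over non-adjacent pairs. It is attained, as we can choose a minimizing pair in each $g_s$. By (5), $\mu>5$. Call a non-adjacent pair *tight* if $c(x,y)=\mu$.

Fix any tight pair $x,y$, and partition $V$ into
$$P=N_x\cap N_y,\qquad Q=N_x\triangle N_y,\qquad I=V\setminus(P\cup Q).$$
Then $|P|=\mu$, and (5) gives
$$|Q|\le\min\{44-2\mu,\ 16\mu/3\}\le32.\tag{6}$$
For $z\in V$ let $p(z)=|N_z\cap P|$ and $q(z)=|N_z\cap Q|$. We have $p\le\mu$ and $p+q\le22$ everywhere. On $I$ we have $2p+q=c(z,x)+c(z,y)\ge2\mu$. A point of $Q$ is non-adjacent to one of $x,y$, so on $Q$ the function $e=p+q-\mu$ lies in $[0,22-\mu]$. Integrals without a subscript are over $V$. By Fubini,
$$\int p=\int_Pd,\qquad\int q=\int_Qd,\qquad\int_Pq=\int_Qp=:L.$$

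**Claim 2.** *We have $\mu<25/4$, $\ \int_Pp\le16$, and $\int_Qe\le2(22-\mu)$.*

**Proof of Claim 2.** We have $\int(2p+q)\le44\mu+22|Q|$. The integrand is at least $2\mu$ on $I$, at least $\mu+e$ on $Q$, and at least $2p$ on $P$. Hence
$$0\le2\int_Pp+\int_Qe\le2\mu^2-156\mu+(22+\mu)|Q|.$$
By (6), the right side is at most $32-156(\mu-6)$ if $\mu\ge6$, and at most $\mu(22\mu-116)/3\le32$ if $\mu\le6$. All three statements follow. ∎

The next claim controls the effect of triangles. On $Q$, put $G=p^2+(4-p)e$.

**Claim 3.** *We have $\int_Pp\,(q-12)\le\int_QG$. If equality holds, then $e=0$ almost everywhere on $Q$ and $p=0$ almost everywhere on $P\cup Q$.*

**Proof of Claim 3.** On $Q$ let $\omega=1-e/(22-\mu)\in[0,1]$. Claim 2 gives $\int_Q(1-\omega)\le2$. We have
$$G-p^2\omega=e\Big(4-p+\frac{p^2}{22-\mu}\Big).$$
The bracket is at least $4-p+p^2/17$, which is positive for $0\le p\le25/4$. So $G\ge p^2\omega$, strictly where $e>0$.

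On $P$ let $\alpha=\max\{q-2,0\}\in[0,20]$. Then $\int_Qp\,\omega=\int_P\big(\int_{N_u\cap Q}\omega\big)du\ge\int_P\alpha$. Let $\Gamma$ be the set of adjacent pairs $(u,u')\in P\times P$, and let a prime denote evaluation at $u'$. By the Cauchy–Schwarz inequality and $|Q|\le32$,
$$\int_QG\ge\int_Qp^2\omega\ge\frac1{32}\Big(\int_P\alpha\Big)^2\ge\iint_\Gamma\frac{\alpha\alpha'}{32}.$$
Since $(\alpha-16)(\alpha'-16)\ge-64$, we have
$$\frac{\alpha\alpha'}{32}\ge\frac{\alpha+\alpha'}2-10\ge\frac{q+q'}2-12.$$
The integral of the last expression over $\Gamma$ is $\int_Pp\,(q-12)$. This proves the inequality.

If equality holds, then $e=0$ almost everywhere on $Q$, so $G=p^2$. Since $(q-16)(q'-16)\ge-96$, we now get
$$\int_Qp^2\ge\frac1{32}\Big(\int_Pq\Big)^2\ge\iint_\Gamma\frac{qq'}{32}\ge\iint_\Gamma\Big(\frac{q+q'}2-11\Big)=\int_Pp\,(q-12)+\int_Pp.$$
Hence $\int_Pp=0$. The assumed equality then gives $\int_Qp^2=0$. ∎

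**Claim 4.** *We have $\mu=6$. For every tight pair $x,y$:*

- *(a) $d(x)=d(y)=22$, and $d=22$ almost everywhere on $P\cup Q$;*
- *(b) $(p,q)=(0,0)$ almost everywhere on $P$, and $(p,q)=(0,6)$ almost everywhere on $Q$;*
- *(c) almost every pair in $P\times Q$ is tight;*
- *(d) $(p,q)\in\{(2,8),(6,16)\}$ almost everywhere on $I$, and the second value is taken on a set of measure 2.*

**Proof of Claim 4.** Let $\nu=\max\{\mu,6\}$ and $K=(8+\nu-\mu)^2/8\ge8$. We bound the integral of
$$\Phi=(4-p)(\mu+\nu-q)$$
from both sides.

*Lower bound.* If $u$ and $w$ are non-adjacent, then $c(u,w)\ge\nu\,d(u)/22$. This follows from the definition of $\mu$ when $\nu=\mu$, and from (5) when $\nu=6$. Therefore
$$\int pq=\int_P\int_Qc(u,w)\,dw\,du\ge\frac\nu{22}\int_Pd\,(|Q|-q)\ge\frac{\nu|Q|}{22}\int_Pd-\nu L.$$
Expand $\Phi$, and use $d\le22$ together with $\mu+\nu>\nu|Q|/22$. This gives
$$\int\Phi\ge(400-22\mu)(\mu+\nu)+(\mu\nu-88)|Q|-\nu L.\tag{7}$$

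*Upper bound.* We first show that $\Phi\le K$ on $I$. If $p\le4$, then $q\ge2\mu-2p$ gives
$$\Phi\le(4-p)(\nu-\mu+2p)\le K.$$
If $p>4$, then $\Phi\le(p-4)(22-\mu-\nu-p)$. This is strictly increasing on $[4,\mu]$, because $\mu<25/4$. Its value at $p=\mu$ is $8-2t-3t^2$ if $\mu=6+t$, and $8-2t^2$ if $\mu=6-t$, where $t\ge0$. So $\Phi\le8\le K$.

On $Q$ we have $\Phi=4\nu+(4-\nu)p-G$. On $P$ we have $\Phi=4(\mu+\nu)-4q+p\,(q-\mu-\nu)$. Adding the three parts,
$$\int\Phi\le K(100-\mu-|Q|)+4\nu|Q|+4\mu(\mu+\nu)-\nu L+\int_Pp\,(q-\mu-\nu)-\int_QG.\tag{8}$$

*Comparison.* Define
$$S=(400-26\mu)(\mu+\nu)-K(100-\mu)-(88+4\nu-\mu\nu-K)\,|Q|.$$
The terms in $L$ cancel between (7) and (8). Since $\mu+\nu\ge12-|\mu-6|$, Claims 2 and 3 give
$$S\le\int_Pp\,(q-\mu-\nu)-\int_QG\le16\,|\mu-6|.\tag{9}$$

If $\mu=6+t$ with $0\le t<1/4$, the bracket multiplying $|Q|$ in $S$ is $68-8t-t^2>0$. Using $|Q|\le32-2t$, we get
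$$S\ge576t-36t^2-2t^3.$$
If $\mu=6-t$ with $0\le t<1$, that bracket is $68+4t-t^2/8>0$. Using $|Q|\le32-16t/3$, we get
$$S\ge\tfrac{320}3t-\tfrac{173}{12}t^2-\tfrac{19}{24}t^3.$$
In both cases $S\ge90\,|\mu-6|$. With (9), this forces $\mu=6$ and $S=0$. So $|Q|=32$, and equality holds in (7), in (8) and in Claim 3.

Now $|Q|=32$ gives $d(x)=d(y)=22$, and equality in (7) gives the rest of (a). Equality in Claim 3 gives $L=0$ and (b). Almost every pair in $P\times Q$ is then non-adjacent, and equality in (7) gives (c). Equality in (8) means that $\Phi=8$ almost everywhere on $I$, and by the analysis above this happens only at $(2,8)$ and $(6,16)$. Since $|I|=62$ and $\int_Ip=\int p=132$, the second value is taken on a set of measure 2. ∎

Call $x,z\in V$ *twins* if $|N_x\triangle N_z|=0$.

**Claim 5.** *There are twin classes $V_1,\dots,V_{100}$, each of measure 1, that cover $V$ up to a null set. There is a symmetric 0–1 matrix $A$ with zero diagonal such that, for every $x\in V_a$, the set $N_x$ equals $\bigcup_{b:A_{ab}=1}V_b$ up to a null set. Moreover, with $J$ the all-ones matrix,*
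$$A^2=16\,\mathrm{Id}+6J-6A.\tag{10}$$

**Proof of Claim 5.** Call $x$ *good* if it belongs to a tight pair, and let $x,y$ be such a pair. By (b), almost every $z\in N_x\setminus N_y$ has $p+q=6$, while $c(z,y)\ge6$. So the pair $z,y$ is tight and $c(z,x)=0$. By (b) and (c), almost every $z\in P$ is good and has $c(z,x)=0$. Thus almost every $z\in N_x$ is good, has degree 22, and has $c(z,x)=0$.

Split the complement of $N_x$ into the set $R$ on which $c(x,\cdot)=6$ and the set $T$ on which $c(x,\cdot)>6$. Every $y\in R$ forms a tight pair with $x$. Apply Claim 4 to that pair. Almost every point of $N_y\setminus N_x$ has $c(x,\cdot)=6$, and so does every point of $I$ with $(p,q)=(2,8)$. Hence almost every $z\in T$ lies in $I$ and has $(p,q)=(6,16)$. It follows that $|T|\le2$, and that $|(N_x\cap N_y)\setminus N_z|=0$ for almost every $z\in T$.

Integrate this over $y\in R$ and use Fubini. Almost every $u\in N_x$ has $|N_u\cap R|\ge22-|T|\ge20$. So for almost every $z\in T$,
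$$0=\int_{N_x\setminus N_z}|N_u\cap R|\,du\ge20\,|N_x\setminus N_z|.$$
Thus almost every point of $T$ is a twin of $x$. Now
$$484=\int c(x,z)\,dz=6(78-|T|)+22|T|$$
gives $|T|=1$. The twin class of $x$ therefore equals $T$ up to a null set, and has measure 1.

A twin of $x$ forms a tight pair with almost every point of $R$, so it is good. Hence almost every point of $V$ is good, and the twin classes of good points are exactly 100 sets $V_a$ of measure 1.

Choose $x_a\in V_a$. For almost every $(z,u)\in V_a\times V_b$, the three statements $u\in N_z$, $u\in N_{x_a}$ and $z\in N_{x_b}$ are equivalent. The second depends only on $u$ and the third only on $z$. So adjacency is almost everywhere constant on $V_a\times V_b$, and this defines $A$. Its diagonal is zero because $T$ is disjoint from $N_x$. Finally, $(A^2)_{ab}=c(x_a,x_b)$ equals 22 if $a=b$, equals 0 if $A_{ab}=1$, and equals 6 otherwise. This is (10). ∎

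By (10) and Gewirtz's theorem, $A$ is the adjacency matrix of the Higman–Sims graph. It is invertible, with eigenvalues $22$, $2$ and $-8$. To return to the finite networks, we must rule out even a single exceptional country.

**Claim 6.** *Every $z\in V$ is a twin of some $x_a$.*

**Proof of Claim 6.** Let $f_a=|N_z\cap V_a|$. Then $f\in[0,1]^{100}$ and $\sum_af_a\le22$. If $f_a<1$, some point of $V_a$ is non-adjacent to $z$, and so $(Af)_a\ge6$. We show that any vector with these properties is a row of $A$.

Suppose first that $\sum_af_a=22$. Let $Z=\{a:f_a=1\}$, $m=|Z|\le22$ and $\varphi=Af$. Put $r_a=\varphi_a$ for $a\in Z$ and $r_a=\varphi_a-6$ otherwise. Then $r\ge0$ and
$$\sum_ar_a=484-6(100-m)=6m-116,$$
so $m\ge20$. By (10),
$$\sum_a\varphi_a(\varphi_a-6)+6\sum_af_a\varphi_a=16\sum_af_a^2\ge16m.$$
In terms of $r$, this says that
$$\sum_ar_a^2+6\sum_{a\notin Z}(1+f_a)r_a+36(22-m)\ge16m.\tag{11}$$
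If $m=20$, the left side is at most $16+48+72<320$. If $m=21$, it is at most $100+120+36<336$. So $m=22$ and $f$ is the indicator of $Z$. The left side is then at most $256+96=352=16m$, with equality only if $r_a=16$ for a single $a\notin Z$. For that $a$ we have $\varphi_a=22$, so $f$ is row $a$ of $A$.

If $\sum_af_a<22$, choose $\lambda\in(0,1)$ so that $f+\lambda(\mathbf 1-f)$ sums to 22. This vector has the same properties, so it is a row of $A$. But all of its coordinates are positive, a contradiction. ∎

We can now finish the proof. Represent $x_a$ by countries $x_{a,s}$ of $g_s$, and measure the distance between two neighborhoods by the size of their symmetric difference. In each $g_s$ choose a country whose neighborhood is farthest from the nearest $N_{x_{a,s}}$, and apply Claim 6 to the resulting point of $V$. We find an index $s$ for which the following hold, writing $n=n_s$:

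- the countries $x_{a,s}$ are distinct;
- every country's neighborhood is within distance $n/1000$ of some $N_{x_{a,s}}$;
- $x_{a,s}$ and $x_{b,s}$ have at most $n/1000$ common allies whenever $A_{ab}=1$;
- $3/11-1/s\ge0.27$.

Partition the countries accordingly into groups $W_a$, with $x_{a,s}\in W_a$. If $A_{ab}=1$, a member of $W_a$ and a member of $W_b$ have at most $3n/1000$ common allies. By (4), two non-allied countries $i,j$ have at least $0.27d_i\ge0.27n-\Delta\ge n/20$ common allies. Hence all links between $W_a$ and $W_b$ are present, and
$$\sum_bA_{ab}|W_b|\le\tfrac{11}{50}n\qquad\text{for every }a.$$
Summed over $a$, both sides equal $22n$, so each of these inequalities is an equality. Since $A$ is invertible, $|W_b|=n/100$ for all $b$. These links already give every country degree $11n/50$, so there are no others. Thus $g_s$ is a balanced blow-up of the Higman–Sims graph, contrary to its choice. ∎

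**Proof of Proposition 3.** Write $d=d^*$ and $h=h_n$.

Let $\delta<1-\gamma$, let $g$ be $d$-regular, and fix $j$. The average of $c_{ij}$ over $i\ne j$ is $d(d-1)/(n-1)$. So some $i\neq j$ has $|N_j\setminus N_i|\ge d(n-d)/(n-1)$, which exceeds $\gamma(d+1)$ for large $n$. Choose $k\notin N_j\cup\{i,j\}$, and let
$$C=\{j,k\}\cup\big(N_j\setminus(N_i\cup\{i\})\big).$$
At $g+jk$ this coalition defeats $i$. Its members other than $j$ and $k$ lose no partner. Each of $j$ and $k$ ends with degree $d$ or $d+1$, and so with a trade payoff of at least $h(d+1)$. Because alliances are cheap, adding the spoils gives each of them more than $h(d)\ge h(d+1)$. Hence $jk$ is war-beneficial.

Now let $\delta>1-\gamma$. When $d=(\delta+o(1))n$, with high probability every pair of vertices in a uniformly random $d$-regular graph has $(\delta^2+o(1))n$ common neighbors (Krivelevich, Sudakov, Vu and Wormald, 2001). Take such a graph as $g$. No country raises its trade payoff by adding or deleting a link. An ally of $i$ that has degree $d$ is unwilling to attack $i$, by the assumption on spoils. So at $g$ or at $g+jk$, a willing coalition led by $j$ has at most $|N_j\setminus N_i|+2=(\delta(1-\delta)+o(1))n$ members, and it faces at least $d-1$ defenders. Since $1-\delta<\gamma$, it loses for large $n$. Hence $g$ is war and trade stable. ∎
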